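# Hybrid Reinforcement Learning from Video and Inverse Dynamics Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning from action-free videos together with online episodes that always begin at the initial state. Known guarantees require Bellman completeness, value functions for all policies, or a model that predicts the next frame. We prove that it suffices to represent the *inverse dynamics*, which predict an action from the frames around it. Under this assumption alone, polynomially many samples suffice to compete with every policy in a given class whose videos are covered by the corpus, whatever else the corpus contains. For Exogenous Block MDPs, where observations carry temporally correlated distractors, videos then give polynomial sample complexity without resets, for arbitrary stochastic latent dynamics and with only a realizable decoder class. We also determine how long the videos must be. With horizon $H$ and clips of $k$ frames, the sample complexity of imitation is $\exp(\Theta(\sqrt{H/k}))$ up to polynomial factors. Whole videos are therefore superpolynomially more useful than pairs of frames, even when the environment and the demonstrator are Markov.

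## 1 Introduction

Most recorded behavior is video, which shows what happened but not which actions were taken. Song, Bagnell and Singh (2024) formalized the use of such data as hybrid reinforcement learning (RL) from observation alone. A learner with a *reset model* can restart from the offline states. A learner with only a *trace model* must find its own way to them. Their algorithm FOOBAR does so under three conditions: the data come from a single policy, a discriminator class is Bellman complete, and a value class contains $Q^\pi$ for every deterministic $\pi$.

These conditions fit video poorly. A corpus mixes relevant footage with irrelevant footage. Each frame also contains distractors, such as traffic or foliage, that evolve on their own. The value of a policy that reacts to distractors depends on their dynamics, and so does the Bellman backup of a discriminator. The assumptions thus ask the learner to model the background.

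Practitioners take another route (Torabi et al., 2018; Baker et al., 2022). They train an inverse dynamics model on labeled interaction and use it to interpret the videos. This model can ignore the background. However, it is reliable only where the learner has been, and the learner needs it in order to go anywhere new. Errors can compound around this loop.

*Do inverse dynamics suffice for sample-efficient learning from video?* We show that they do, provided the videos are long enough.

| | Offline data | Access | Requirements | Samples |
|---|---|---|---|---|
| FOOBAR (Song et al., 2024) | Admissible frames | Trace | Completeness, all $Q^\pi$ | poly |
| MobILE (Kidambi et al., 2021) | Expert frames | Trace | Forward model, bounded information gain | poly |
| Theorems 5.1, 5.2 | Admissible $k$-frame clips | Trace | Inverse dynamics | $e^{\Theta(\sqrt{H/k})}$ |
| Theorem 5.3 | Arbitrary videos | Trace | Inverse dynamics | poly |
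| PPE (Efroni et al., 2022a) | None | Trace | Decoder, near-deterministic dynamics | poly |
| SimGolf (Mhammedi et al., 2024) | None | Reset | Decoder | poly |
| Theorem 5.4 | Videos | Trace | Decoder | poly |

*Table 1. The last three rows concern Exogenous Block MDPs. The comparator in each of our results is specified in Section 5.*

### 1.1 Contributions

- **Learning from uncurated video.** Our algorithm FILM (Forward Inverse-dynamics Log-optimal Mixing) competes with every policy in the class whose video law is covered by the corpus. It needs no completeness, value class, forward model, structural rank or admissibility.
- **Exogenous noise without resets.** Videos of a demonstrator who ignores the distractors make Exogenous Block MDPs polynomially learnable. The demonstrator may be far from optimal and need only cover latent states. To our knowledge, this is the first polynomial guarantee in the trace model for general stochastic latent dynamics and general emissions that assumes only a realizable decoder class.
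- **The price of short clips.** We prove matching upper and lower bounds of the form $\exp(\Theta(\sqrt{H/k}))$.

The results are statistical, and we have not optimized the degrees of the polynomials. We do not settle whether Exogenous Block MDPs are polynomially learnable with no offline data.

## 2 Related Work

**Hybrid RL.** Ross and Bagnell (2012) and Song et al. (2022) combine labeled offline transitions with interaction. We take from Song et al. (2024) the observation-only problem and its two-phase plan: first learn roll-in policies, then use them in place of resets.

**Learning from observation alone.** FAIL (Sun et al., 2019) matches state distributions one layer at a time and assumes Bellman completeness. FILM keeps the forward order but scores whole windows of video by likelihood. MobILE assumes a forward model. A forward model determines the inverse dynamics, but the converse fails. BCO (Torabi et al., 2018) and VPT (Baker et al., 2022) use inverse dynamics empirically and motivate our assumption.

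**Exogenous noise.** Efroni et al. (2022a) introduced Exogenous Block MDPs and observed that inverse dynamics filter out the noise. Their guarantee needs nearly deterministic latent dynamics. Other results need factored observations (Efroni et al., 2022b), Bellman completeness (Xie et al., 2023), or resets (Mhammedi et al., 2024). Misra et al. (2024) show that videos alone cannot in general yield a compact frozen representation. We avoid their lower bound by interleaving videos with interaction. Levine et al. (2025) learn representations from diverse action-free datasets under deterministic latent dynamics.

**Techniques.** Our mixture step uses the optimality condition for log-optimal portfolios (Bell and Cover, 1980) and greedy mixture fitting (Li and Barron, 1999). The backward phase adapts regularized primal-dual offline RL (Zhan et al., 2022). The lower bound hides states behind random tags, as in Sekhari et al. (2021). Li (2026) finds an $\exp(\Theta(\sqrt H))$ rate for a different problem, policy learning with resets, also by balancing lock length against error amplification.

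## 3 Preliminaries

There are $A$ actions, a countable observation space, and a horizon $H\ge2$. An episode starts at $x_1\sim P_0$. Action $a_h$ yields a reward $r_h\in[0,1]$ and an observation $x_{h+1}\sim P_h(\cdot\mid x_{1:h},a_h)$. Their conditional law depends on the past only through $(x_{1:h},a_h)$. The learner has trace access: it can only run episodes from $P_0$.

A policy is a sequence of maps $\pi_h(a\mid x_{1:h})$. A *mixture* draws one of finitely many policies and then follows it. We write $V^\pi$ for the expected total reward and $P^\pi$ for the law of the *video* $x_{1:H}$. The law of the prefix $x_{1:h}$ is $P^\pi_h$.

Let $\bar P_h=\frac1A\sum_aP_h(\cdot\mid\cdot,a)$. The **inverse dynamics** are
$$\iota^\star_h(a\mid x_{1:h+1})=\frac{P_h(x_{h+1}\mid x_{1:h},a)}{A\,\bar P_h(x_{h+1}\mid x_{1:h})},$$
with an arbitrary distribution assigned to impossible transitions. This is the posterior of a uniformly random action, whatever the roll-in policy.

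The learner has a finite policy class $\Pi$ and a finite class $\mathcal I$ of candidate inverse dynamics. Offline data come from a law $\nu$ on videos. To obtain a **$k$-frame clip**, $2\le k\le H$, the learner names $t$ and receives frames $t,\dots,\min\{t+k-1,H\}$ of a fresh draw from $\nu$.

When $k<H$, we take the environment, $\Pi$ and $\mathcal I$ to be Markov: $P_h$ and $\pi_h$ see only $x_h$, and $\iota_h$ sees only $(x_h,x_{h+1})$. When $k=H$, nothing need be Markov and $\Pi$ may contain mixtures. Throughout, $\varepsilon,\delta\in(0,1/2]$.

**Exogenous Block MDPs.** A latent MDP has $S$ states, initial law $d_1$, transitions $T_h(s'\mid s,a)$ and mean rewards $R_h(s,a)$. In each episode, a table $\Xi=(X_h(s))_{h,s}$ is drawn from an arbitrary fixed law, independently of the randomness of the latent MDP and of the learner. The learner observes $x_h=X_h(s_h)$. A decoder $\phi^\star$ satisfies $\phi^\star_h(X_h(s))=s$ and lies in a known finite class $\Phi$.

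This includes the model of Efroni et al. (2022a), in which a Markov chain of distractors generates $\Xi$. A *latent policy* has the form $\pi_h(a\mid s_h)$. For any policy, $d^\pi_h$ denotes its latent occupancy.

With $s_u=\phi^\star_u(x_u)$, independence gives
$$P_h(x_{h+1}\mid x_{1:h},a)=T_h(s_{h+1}\mid s_h,a)\,\Pr\big[X_{h+1}(s_{h+1})=x_{h+1}\,\big|\,X_u(s_u)=x_u\ \forall u\le h\big].$$
The second factor does not involve $a$. Hence
$$\iota^\star_h(a\mid x_{1:h+1})=\frac{T_h(s_{h+1}\mid s_h,a)}{\sum_{a'}T_h(s_{h+1}\mid s_h,a')}.\tag{1}$$

## 4 Algorithm

The forward phase takes parameters $B\ge3$, $\gamma\in(0,1/4]$ and $\beta\in(0,1)$. Set
$$\sigma=\frac{\gamma}{BH},\qquad \tau=\frac{\sigma\gamma}{AH},\qquad \alpha=\frac{\gamma}{2B^2}.$$
Let $\pi^\sigma$ follow $\pi$ but replace each action by a uniform one with probability $\sigma$.

### 4.1 Scoring a Video

Split the horizon at $t_j=\min\{1+j(k-1),H\}$ for $j=0,\dots,J$, where $J=\lceil (H-1)/(k-1)\rceil$. For $t_{j-1}<h\le t_j$, put $t(h)=t_{j-1}$. Whole videos have $J=1$ and $t(h)=1$.

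The *score* of a policy on the window $x_{t(h):h}$ is
$$L_h(\pi,\iota)=\prod_{u=t(h)}^{h-1}A\sum_a\pi^\sigma_u(a\mid x_{1:u})\,\iota_u(a\mid x_{1:u+1}).$$
We extend it linearly to mixtures. Every factor lies in $[\sigma,A]$.

By the definition of $\iota^\star$, the score $L_h(\pi,\iota^\star)$ is the conditional density of the window under $\pi^\sigma$ relative to the uniform policy. We can therefore compare the likelihoods of two policies without predicting any frame.

### 4.2 Forward Algorithm: FILM

> **Algorithm 1: FILM.** Let $\rho_1$ be the empty roll-in. For $h=2,\dots,H$:
>
> 1. Run $m$ episodes that follow $\rho_{h-1}$ to $x_{h-1}$ and then take a uniform action. Let $\hat\iota_{h-1}$ minimize $\sum\|\iota_{h-1}(\cdot\mid x_{1:h})-\mathbf e_{a_{h-1}}\|_2^2$ over $\mathcal I$, where $\mathbf e_a$ is the unit vector for $a$.
> 2. Draw $n$ fresh offline windows $x_{t(h):h}$, with empirical mean $\hat{\mathbb E}$. Initialize $\kappa$ to a fixed element of $\Pi$.
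> 3. While some $\pi\in\Pi$ satisfies $\hat{\mathbb E}\min\{L_h(\pi,\hat\iota)/L_h(\kappa,\hat\iota),\,B\}>1+\gamma$, set $\kappa\leftarrow(1-\alpha)\kappa+\alpha\pi$.
> 4. Call the final mixture $\kappa_h$. Let $\rho_h$ follow $\rho_{t(h)}$ up to time $t(h)$ and then a fresh draw from $\kappa_h^\sigma$ up to time $h$.

The sample sizes $m$ and $n$ are given in Appendix B.1.

Step 3 terminates however inaccurate $\hat\iota$ is. Its stopping condition bounds the mean of a *nonnegative* ratio. The bound therefore survives when we restrict attention to the videos on which $\hat\iota$ is accurate, although the learner cannot tell which videos those are.

### 4.3 Backward Algorithms

Both backward procedures use $k=H$. Let $\hat{\mathbb E}_h$ average over fresh episodes that follow $\rho_h$ to $x_h$ and then take a uniform action.

**Policy selection.** For each $h$ and each $u<h$, refit $\tilde\iota^{\,h}_u$ as in Step 1, now rolling in to $x_u$ with $\rho_h$. Define
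$$\omega^\pi_h=\min\{L_h(\pi,\tilde\iota^{\,h})/L_h(\kappa_h,\tilde\iota^{\,h}),\,B\},\qquad\omega^\pi_1=1.$$
If $\Pi$ contains no mixtures, return
$$\hat\pi\in\arg\max_{\pi\in\Pi}\sum_h\hat{\mathbb E}_h\big[\omega^\pi_h\,A\,\pi_h(a_h\mid x_{1:h})\,r_h\big].\tag{2}$$

**Policy optimization under exogenous noise.** Put $\lambda=\varepsilon/H$. For $z\in\mathbb R^A$, let
$$v(z)=\max\Big\{\langle p,z\rangle-\tfrac\lambda2\|p\|_2^2:\ p\ge0,\ \textstyle\sum_ap_a\le1\Big\},$$
and let $p(z)$ be the maximizer.

Let $q$ and $w$ range over functions that apply a decoder in $\Phi$ and then look up a table indexed by $(h,s,a)$. Their ranges are $q_h\in[0,2(H-h+1)]$ and $w_h\in[0,AC]$, where $C$ is the coverage parameter of Theorem 5.4. Set $q_{H+1}=0$. Given a set $\Omega$ of weights, solve
$$\hat q\in\arg\min_q\max_{w,\ \omega\in\Omega}\ \hat{\mathbb E}_1\big[v(q_1(x_1,\cdot))\big]+\sum_h\hat{\mathbb E}_h\Big[\omega_h\,w_h(x_h,a_h)\big(r_h+v(q_{h+1}(x_{h+1},\cdot))-q_h(x_h,a_h)\big)\Big].\tag{3}$$
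The output policy plays $a$ with probability $p(\hat q_h(x_h,\cdot))_a$. It puts any remaining probability on a fixed action.

## 5 Analysis

### 5.1 Realizability

**Assumption 5.1 (Inverse dynamics).** Some $\iota\in\mathcal I$ satisfies $\|\iota_h-\iota^\star_h\|_2\le\varepsilon_{\rm app}$ at every possible transition, for every $h$.

This is the realizability condition of an ordinary classification problem with $A$ labels. Unlike completeness, it cannot be broken by enlarging the class.

### 5.2 Performance Guarantee of the Forward Algorithm

We begin with admissible data, meaning that $\nu$ is, up to a small error, the video law of a member of $\Pi$.

**Theorem 5.1 (Imitation from clips).** *There is $N=(AH/\varepsilon)^{O(1)}e^{O(\sqrt{H/k})}$ with the following property. Suppose Assumption 5.1 holds with $\varepsilon_{\rm app}\le1/N$, and $\mathrm{TV}(\nu,P^b)\le 1/N$ for some $b\in\Pi$. Then FILM uses at most $N\log(|\Pi||\mathcal I|/\delta)$ clips and episodes, and with probability at least $1-\delta$,*
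$$\mathrm{TV}(P^b,P^{\rho_H})\le\varepsilon.$$

The dependence on $H/k$ is optimal up to the constant in the exponent.

**Theorem 5.2 (Short clips are insufficient).** *There are constants $c,c'>0$ such that the following holds whenever $H\ge c'k$. There are classes with $\log|\Pi|=\log|\mathcal I|\le\sqrt{H/k}$ and a family of two-action Markov environments, each with $\iota^\star\in\mathcal I$ and $\nu=P^b$ for a Markov $b\in\Pi$. For any algorithm that uses at most $e^{c\sqrt{H/k}}$ clips and episodes, there is an instance on which, with probability at least $0.9$, its output satisfies*
$$V^b-V^{\hat\pi}>\tfrac12\qquad\text{and}\qquad\mathrm{TV}(P^b,P^{\hat\pi})>\tfrac12.$$

**Remark 5.1 (Why length matters).** The laws of consecutive pairs determine a Markov demonstrator's video law, so the obstacle is statistical. In short clips, footage that the learner cannot yet interpret can cancel the evidence in footage that it can. The same hidden episodes can do this again at every step. In a whole video they can do it only once.

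**Remark 5.2 (From traces to resets).** For $k=H$, Theorem 5.1 is a polynomial reduction between the two access models. Take any algorithm that makes $n_0$ resets to independent draws from the demonstrator's state distributions. Replacing the resets by roll-ins of $\rho_H$ changes the law of its output by at most $n_0\varepsilon$ in total variation.

### 5.3 Inadmissible Videos

**Theorem 5.3 (Arbitrary corpora).** *Let $k=H$, let $\nu$ be arbitrary, let $\Pi$ contain no mixtures, and fix $C\ge1$. There is $N=(ACH/\varepsilon)^{O(1)}$ such that, if $\varepsilon_{\rm app}\le1/N$, then FILM followed by (2) uses at most $N\log(|\Pi||\mathcal I|/\delta)$ videos and episodes. With probability at least $1-\delta$,*
$$V^{\hat\pi}\ge V^\pi-\varepsilon\qquad\text{for every }\pi\in\Pi\text{ with }P^\pi\le C\nu.$$

For example, it suffices that a $1/C$ fraction of the corpus shows a good policy from $\Pi$. That fraction is unlabeled, and the rest may show other environments or impossible transitions. Coverage here concerns whole videos, which is stronger than coverage of states. The next result needs only latent state coverage of the comparator.

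### 5.4 Exogenous Block MDPs

**Theorem 5.4.** *Consider an Exogenous Block MDP with $\phi^\star\in\Phi$, and let $k=H$. Let $b$ be an unknown mixture of $M$ latent policies. Given $C\ge1$, call a policy $\pi$ covered if $d_h^\pi(s)\le C\,d_h^b(s)$ for all $h$ and $s$. Suppose that either*

*(a) $\nu=P^b$; or*

*(b) $\nu$ is any law with $P^b\le C\nu$, and every policy is covered.*

*Run FILM followed by (3), with $\Omega=\{1\}$ in case (a) and $\Omega=\{\omega^\pi:\pi\in\Pi\}$ in case (b), where $\Pi$ and $\mathcal I$ are built from $\Phi$. This uses*
$$\mathrm{poly}(S,A,H,M,C,1/\varepsilon)\cdot\log(|\Phi|/\delta)$$
*videos and episodes. With probability at least $1-\delta$, it returns $\hat\pi$ with $V^{\hat\pi}\ge V^\pi-\varepsilon$ for every covered $\pi$. In case (b), $\hat\pi$ is therefore $\varepsilon$-optimal.*

**Remark 5.3 (What the videos supply).** A learned exploration policy may react to the distractors and so correlate them with the latent state. Coverage alone does not remove this correlation. By reproducing the law of the demonstrator's videos, FILM supplies data in which the state and the distractors are nearly independent. This is what makes (3) valid without completeness. The proof never needs to identify $\phi^\star$.

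## 6 Discussion

Realizable inverse dynamics and sufficiently long videos let a learner with trace access reproduce the offline behavior. Three questions remain.

- Are Exogenous Block MDPs polynomially learnable with no videos? An intermediate step would be to remove the dependence on $M$ in Theorem 5.4.
- Can one allow an arbitrary corpus, as in case (b), while covering only one comparator, as in case (a)?
- What are the optimal polynomial rates, and for which classes can Step 3 and (3) be solved efficiently?

## A Proof of Theorem 5.2

Let $\ell=\lfloor\sqrt{(H-1)/k}\rfloor$. By choosing $c'$ large, we may assume that $\ell$ exceeds any fixed constant. Each instance has a key $\theta\in\{0,1\}^\ell$. There are $\ell$ stages with $\ell$ decisions each. Decision $i$ of stage $j$ occurs at time $1+k((j-1)\ell+i-1)$. Actions at other times have no effect.

**Hidden dynamics.** Each episode draws an entry stage $e\in\{0,\dots,\ell\}$.

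- If $e=0$, the episode is *masked* from the start.
- Otherwise it waits until stage $e$ and is *open* during that stage. It then becomes masked if at least $7\ell/12$ of that stage's actions match $\theta$, and *failed* if not.

The masked and failed statuses are permanent. The only reward is $1$ at time $H$, paid if the episode is masked.

Each frame displays a symbol. Suppose action $a$ is taken at decision $i$ of a stage. In the next frame, an episode that was open displays $a$. An episode that was masked displays "?" if $a=\theta_i$, and displays $a$ otherwise. All other frames are blank.

**Demonstrator.** At decision $i$ of each stage, $b^\theta$ independently plays $\theta_i$ with probability $2/3$. At other times it plays uniformly. It passes an open stage with a probability $\zeta$ that does not depend on $\theta$. Hoeffding's inequality gives $\zeta\ge1-e^{-\ell/72}\ge0.9$. Hence $V^{b^\theta}\ge0.9$.

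Set $\Pr(e=0)=p_0$ and $\Pr(e=j)=p_j:=p_0(1+\zeta)^{j-1}$ for $j\ge1$, with $p_0$ chosen to normalize. Since $p_\ell\le1$, we have $p_0\le(2/3)^{\ell-1}$.

By induction, the demonstrator's masked mass at the start of stage $j$ is $p_j$, which equals its open mass. So after decision $i$ of stage $j$,
$$\Pr(\text{display }\theta_i)=\tfrac23p_j,\qquad \Pr(\text{display }1-\theta_i)=\tfrac13p_j+\tfrac13p_j,\qquad \Pr(\text{display ?})=\tfrac23p_j.$$
A clip contains at most one frame that follows a decision. Thus the law of the symbols in any clip is independent of $\theta$.

**Observations.** Let $\mathcal Z$ be the set of tuples (time, entry stage, status, match count, symbol). Fix an integer $U$ and a bijection $\psi:\mathcal Z\times[U]\to[|\mathcal Z|U]$. In hidden state $z$, the observation consists of the symbol and the tag $\psi(z,u)$, where $u\in[U]$ is fresh and uniform. The tag determines $z$, so each instance $(\theta,\psi)$ is Markov.

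The inverse dynamics are a point mass on the displayed bit if a bit is shown, a point mass on $\theta_i$ if "?" is shown, and uniform if the next frame is blank. Call this function $\iota^\theta$. The classes $\Pi=\{b^\theta\}$ and $\mathcal I=\{\iota^\theta\}$ have size $2^\ell$ and do not depend on $\psi$.

**Indistinguishability.** Allow the algorithm $N_0=\lfloor e^{\ell/100}\rfloor$ samples, and then run its output for one more episode. Take $U=100(N_0+1)^2H^2$, and draw $\theta$ and $\psi$ uniformly.

With probability at least $0.99$, all sampled indices $u$ are distinct. While they are distinct, revealing $\psi$ as needed makes each new tag uniform among the unused tags, regardless of the hidden state.

Define a null interaction with tags generated in this way and with clip symbols drawn from their common law. In its online episodes, $e=0$ means immediate failure, and every open stage ends in failure. The null interaction is independent of $\theta$ and pays no reward.

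We can couple the real and null interactions until one of three events occurs:

- an index $u$ repeats;
- an online episode has $e=0$;
- the actions of an online open stage match $\theta$ in at least $7\ell/12$ places.

In the null interaction, the actions are independent of $\theta$. The last event therefore has probability at most $e^{-\ell/72}$ per episode. It follows that
$$\mathbb E\,V^{\hat\pi}\le0.01+(N_0+1)\big((2/3)^{\ell-1}+e^{-\ell/72}\big)\le0.02.$$
Some fixed $(\theta,\psi)$ satisfies the same bound. On that instance, Markov's inequality gives $V^{\hat\pi}\le0.2$ with probability at least $0.9$. The total reward is a $\{0,1\}$-valued function of $x_H$, so the total variation distance is at least the value gap of $0.7$. ∎

## B Proof of the Forward Guarantee

### B.1 Regression and Mixing

Put $\delta'=\delta/(8H^2)$ and $K=\lceil4B^2H\gamma^{-2}\log(A/\sigma)\rceil$. For a sufficiently large absolute constant $c_0$, take
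$$m=\Big\lceil\frac{2c_0\log(2|\mathcal I|/\delta')}{\beta\tau^2}\Big\rceil,\qquad n=\Big\lceil\frac{(K+1)B^2\log(2|\Pi|/\delta')}{\gamma^2}\Big\rceil.$$
Assume $\varepsilon_{\rm app}^2\le\beta\tau^2/(2c_0)$. Both sample sizes are at most $\mathrm{poly}(A,H,B,1/\gamma,1/\beta)\log(|\Pi||\mathcal I|/\delta)$.

Call step $u$ of a video **bad** if $\|\hat\iota_u-\iota^\star_u\|_\infty>\tau$ there. Let $W_h$ be the event that none of the steps $t(h),\dots,h-1$ is bad. Define the true likelihood ratio
$$Z_h(\pi)=L_h(\pi,\iota^\star)/L_h(\kappa_h,\iota^\star).$$
By convention, $Z_1=1$ and $W_1$ always holds.

**Lemma B.1.** *With probability at least $1-\delta'$, a regression in Step 1 returns a predictor that is bad with probability at most $\beta$ under its training distribution.*

*Proof.* The excess loss of $\iota$ is $\langle\iota-\iota^\star,\ \iota+\iota^\star-2\mathbf e_a\rangle$. Its mean is $D_\iota=\mathbb E\|\iota-\iota^\star\|_2^2$. Its absolute value is at most $2$, and its second moment is at most $8D_\iota$.

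By Bernstein's inequality and a union bound, every empirical excess loss is within $D_\iota/2+O(\log(2|\mathcal I|/\delta')/m)$ of its mean. Therefore
$$D_{\hat\iota}\le c_0\big(\varepsilon_{\rm app}^2+\log(2|\mathcal I|/\delta')/m\big)\le\beta\tau^2.$$
Markov's inequality completes the proof. ∎

**Lemma B.2.** *Step 3 makes at most $K$ updates. With probability at least $1-\delta'$, every $\pi\in\Pi$ satisfies*
$$\mathbb E_\nu\big[\mathbf 1_{W_h}\min\{Z_h(\pi),B\}\big]\le1+8\gamma.\tag{4}$$

*Proof.* Let $y$ be the clipped ratio that triggers an update. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, the update increases $\hat{\mathbb E}\log L_h(\kappa,\hat\iota)$ by at least
$$\hat{\mathbb E}\log(1+\alpha(y-1))\ge\alpha\gamma-\alpha^2B^2=\frac{\gamma^2}{4B^2}.$$
This potential stays in $[H\log\sigma,H\log A]$, so there are at most $K$ updates.

Consequently, there are at most $(2|\Pi|)^{K+1}$ possible pairs $(\kappa_h,\pi)$. The windows are drawn after $\hat\iota$ is fixed. Hoeffding's inequality and a union bound therefore give, for all $\pi$,
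$$\mathbb E_\nu\min\{L_h(\pi,\hat\iota)/L_h(\kappa_h,\hat\iota),B\}\le1+2\gamma.$$

At a step that is not bad, the true and estimated factors of a score differ by at most $A\tau$, and both are at least $\sigma$. Their logarithms thus differ by at most $\gamma/H$. On $W_h$, every policy and every mixture therefore satisfies
$$e^{-\gamma}\le L_h(\cdot,\hat\iota)/L_h(\cdot,\iota^\star)\le e^\gamma.\tag{5}$$
Discard the nonnegative contribution from outside $W_h$. The left side of (4) is then at most $e^{2\gamma}(1+2\gamma)\le1+8\gamma$. ∎

We henceforth condition on both lemmas holding in all calls, including the refits of Section 4.3. This event has probability at least $1-\delta/2$.

We will also use the following fact. Under any policy or mixture, the conditional law of $x_{u+1}$ given $x_{1:u}$ is at most $A\bar P_u$.

### B.2 Proof of Theorem 5.1

Choose
$$\Lambda=\sqrt J,\qquad B=4H+2,\qquad\gamma=\frac{\varepsilon^2e^{-12\Lambda}}{400J^2},\qquad\beta=\frac{\gamma}{HABe^\Lambda}.$$
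Since $J\le3H/k$, the sample sizes have the stated form. Take $N$ large enough that the requirement on $\varepsilon_{\rm app}$ holds and $1/N\le\gamma/B$.

Write $\mathbb P$ and $\mathbb E$ for the law $P^{b^\sigma}$, and write $Z_h=Z_h(b)$. Coupling gives $\mathrm{TV}(P^b,\mathbb P)\le H\sigma=\gamma/B$, so $\mathrm{TV}(\nu,\mathbb P)\le2\gamma/B$. By (4),
$$\mathbb E\big[\mathbf 1_{W_h}\min\{Z_h,B\}\big]\le1+10\gamma.\tag{6}$$

The variable $Z_h$ is the ratio of two conditional laws with the same support. Hence
$$\mathbb E[1/Z_h\mid x_{1:t(h)}]=1,\qquad \frac{P_h^{b^\sigma}}{P_h^{\rho_h}}=Z_h\prod_{i\ge1:\ t_i<h}Z_{t_i}.\tag{7}$$

Let $\eta_h=\mathbb P(\text{some step }u<h\text{ is bad})$, and put $e_j=2\eta_{t_j}+10\gamma$. Our main task is to bound $e_J$.

**Step 1: a clipped $\chi^2$ bound for each window.** Define
$$f(z)=\min\{z,B\}-2+1/z,\qquad g_h=\mathbf 1_{W_h}f(Z_h)+\mathbf 1_{W_h^c}/Z_h.$$
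For $z\le B$ we have $f(z)=(z-1)^2/z$, and for $z>B$ we have $f(z)\ge B-2$. In particular $g_h\ge0$.

For $h\le t_j$, equations (6) and (7) give
$$\mathbb E g_h=\mathbb E\big[\mathbf 1_{W_h}\min\{Z_h,B\}\big]-2\,\mathbb P(W_h)+1\le e_j.\tag{8}$$
Since $B-2=4H$, it follows that
$$\mathbb P(W_h,\ Z_h>B)\le\frac{e_j}{4H}.\tag{9}$$

**Step 2: products over blocks.** For a block endpoint $h=t_i$, define
$$G=W_h\cap\{Z_h\le B\},\qquad\Delta_i=\mathbf 1_G\log Z_h.$$
Let $\mathbb E_i$ denote conditioning on $x_{1:t_{i-1}}$.

For $0<z\le B$ we have $\log z\le f(z)+1-1/z$ and $(\log z)^2\le f(z)$. By (7), $\mathbb E_i[1-1/Z_h]=0$. Hence
$$\mathbb E_i\Delta_i\le\mathbb E_i\big[\mathbf 1_Gf(Z_h)+\mathbf 1_{G^c}(1/Z_h-1)\big]\le\mathbb E_ig_h,\qquad\mathbb E_i\Delta_i^2\le\mathbb E_ig_h.$$
The second inequality uses $1/Z_h-1<0$ on $W_h\setminus G$.

Let $Y_j=\sum_{i\le j}\Delta_i$. Define $\varphi(y)$ to be $0$ for $y\le0$, $y^2/2$ for $0\le y\le1$, and $y-1/2$ for $y\ge1$. Its derivative lies in $[0,1]$ and is $1$-Lipschitz. Therefore
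$$\mathbb E_i\varphi(Y_i)\le\varphi(Y_{i-1})+\tfrac32\,\mathbb E_ig_{t_i}.$$
Stop the process when it first exceeds $\Lambda$. Using (8), $\varphi\ge0$ and $\varphi(\Lambda)\ge\Lambda/2$, we obtain
$$\mathbb P\Big(\max_{i<j}Y_i>\Lambda\Big)\le\frac3\Lambda\sum_{i=1}^{j-1}e_i.\tag{10}$$

**Step 3: the first bad step.** Consider a video whose first bad step is $u<t_j$. Then $W_h$ holds for every $h\le u$. By (7), at least one of the following occurs:

1. $Z_h>B$ for some $h\le u$;
2. $Y_i>\Lambda$ for some $i<j$;
3. $P_u^{b^\sigma}/P_u^{\rho_u}\le Be^\Lambda$ at this video.

Equations (9) and (10) bound the first two cases. For a fixed $u$, a change of measure and Lemma B.1 show that the third case together with a bad step $u$ has probability at most $ABe^\Lambda\beta$. Summing over $h$ and $u$ gives
$$\eta_{t_j}\le\frac{e_j}4+\frac3\Lambda\sum_{i=1}^{j-1}e_i+\gamma.$$
Substitute this into the definition of $e_j$ and rearrange:
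$$e_j\le24\gamma+\frac{12}\Lambda\sum_{i=1}^{j-1}e_i.$$
By induction, for every $j\le J$,
$$e_j\le24\gamma(1+12/\Lambda)^{j-1}\le24\gamma e^{12\Lambda}\le\frac{\varepsilon^2}{16J^2}.$$

**Step 4: total variation.** We have $(1-1/z)_+^2\le f(z)$ for all $z>0$. The expected total variation distance between the two conditional laws of block $j$ is therefore
$$\mathbb E(1-1/Z_{t_j})_+\le\mathbb P(W_{t_j}^c)+\sqrt{\mathbb Eg_{t_j}}\le2\sqrt{e_j}\le\frac{\varepsilon}{2J}.$$
Coupling the blocks in order gives $\mathrm{TV}(\mathbb P,P^{\rho_H})\le\varepsilon/2$. Adding $\mathrm{TV}(P^b,\mathbb P)\le\gamma$ completes the proof. ∎

## C Proof of Theorem 5.3

We first show that the weights $\omega^\pi$ simulate all covered policies at once and overstate no policy. Norms of measures are $\ell_1$ norms.

**Lemma C.1.** *Let $k=H$ and $\eta\in(0,1)$. Take $B=12CH/\eta$, $\gamma=\eta/16$ and $\beta=\gamma/(HAB)$. On the event of Appendix B.1, every $\pi\in\Pi$ and every $h$ satisfy*
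$$\big\|(\omega_h^\pi P_h^{\rho_h}-P_h^\pi)_+\big\|\le\eta.$$
*If also $P^\pi(E)\le C\nu(E)+\eta/(4H)$ for all events $E$, then*
$$\big\|\omega_h^\pi P_h^{\rho_h}-P_h^\pi\big\|\le\eta.$$

*Proof.* Write $Z_h=Z_h(\pi)=P_h^{\pi^\sigma}/P_h^{\rho_h}$.

Under $\rho_h$, some refitted predictor $\tilde\iota^{\,h}_u$ is bad with probability at most $HA\beta$. Otherwise (5) applies to the refitted scores. Since $Z_h$ has mean $1$ under $\rho_h$,
$$\big\|(\omega_h^\pi-\min\{Z_h,B\})P_h^{\rho_h}\big\|\le(e^{2\gamma}-1)+BHA\beta\le5\gamma.$$
Next, $\min\{Z_h,B\}P_h^{\rho_h}=\min\{1,B/Z_h\}P_h^{\pi^\sigma}$, and $\|P_h^{\pi^\sigma}-P_h^\pi\|\le2H\sigma\le\gamma$. Thus
$$\big\|\omega_h^\pi P_h^{\rho_h}-\min\{1,B/Z_h\}P_h^\pi\big\|\le6\gamma.\tag{11}$$
This proves the first claim.

Now assume the coverage condition. For every $u$, inequality (4) gives
$$P^\pi(W_u,\ Z_u>B)\le\frac{3C}B+\frac\eta{4H}=\frac\eta{2H}.$$
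We also have $P_u^\pi\le(1-\sigma)^{-H}P_u^{\pi^\sigma}\le2P_u^{\pi^\sigma}$. By Lemma B.1,
$$P^\pi(Z_u\le B,\ \text{step }u\text{ is bad})\le2AB\beta=\frac{2\gamma}H.$$

Suppose $Z_h>B$. Either $W_h$ holds, or there is a first bad step $u<h$. In both cases, one of the two events just bounded occurs at some time up to $h$. Hence $P^\pi(Z_h>B)\le\eta/2+2\gamma$. Together with (11), the total error is at most $\eta/2+8\gamma=\eta$. ∎

To prove the theorem, apply the lemma with $\eta=\varepsilon/(4H)$. The expectation of the objective in (2) is at most $V^\pi+H\eta$ for every $\pi\in\Pi$. It is at least $V^\pi-H\eta$ whenever $P^\pi\le C\nu$.

Each summand lies in $[0,AB]$. With $O(A^2B^2\eta^{-2}\log(H|\Pi|/\delta))$ episodes per layer, Hoeffding's inequality puts every objective within $H\eta$ of its mean, with probability at least $1-\delta/2$. The maximizer therefore loses at most $4H\eta=\varepsilon$. ∎

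## D Proof of Theorem 5.4

### D.1 The Forward Phase

Let $\mathcal I$ consist of a decoder in $\Phi$ followed by tables $[S]^2\to\Delta([A])$. Let $\Pi$ consist of a decoder followed by a mixture of $M$ latent policies. Restrict all probability vectors to an inverse-polynomial grid.

By (1), a fine enough grid gives any desired inverse-polynomial $\varepsilon_{\rm app}$. By coupling, it also gives some $b'\in\Pi$ with $\mathrm{TV}(P^b,P^{b'})$ equally small. Both classes have logarithmic size at most $\log|\Phi|$ plus a polynomial.

Fix an inverse-polynomial $\eta$. In case (a), apply Theorem 5.1 to $b'$, and use $\rho_H$ stopped at time $h$ as the roll-in for $\hat{\mathbb E}_h$. In case (b), apply Lemma C.1 to $b'$. In both cases there is $\omega^\circ\in\Omega$ such that
$$\text{for each }h\text{, the roll-in law weighted by }\omega^\circ_h\text{ is within }2\eta\text{ of }P^b_h\text{ in }\ell_1.\tag{12}$$

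### D.2 A Latent Game

The function $v$ is convex and differentiable, with gradient $p$. For $z\ge0$, we have $0\le v(z)\le\max_az_a$, and $p(z)_a=0$ whenever $z_a=0$. Strong concavity of the problem defining $v$ gives
$$v(z')\ge v(z)+\langle p(z),z'-z\rangle+\tfrac\lambda2\|p(z')-p(z)\|_2^2.\tag{13}$$

For latent tables $q$ and $w$ with the ranges in Section 4.3, define
$$\mathcal G(q,w)=\sum_sd_1(s)\,v(q_1(s,\cdot))+\sum_{h,s,a}\frac{d_h^b(s)\,w_h(s,a)}A\Big(R_h(s,a)+\sum_{s'}T_h(s'\mid s,a)\,v(q_{h+1}(s',\cdot))-q_h(s,a)\Big).$$
This function is continuous, convex in $q$ and affine in $w$ on compact boxes. It therefore has a saddle point $(q^\star,w^\star)$, with value $\mathcal G^\star$. Put
$$F_h(s,a)=\frac{d_h^b(s)\,w_h^\star(s,a)}A,\qquad D_1=d_1,\qquad D_{h+1}(s')=\sum_{s,a}F_h(s,a)\,T_h(s'\mid s,a).$$

Let $p^\star_h(s)=p(q_h^\star(s,\cdot))$. We regard $p^\star$ as a policy that *stops* with its unused probability and then collects no further reward.

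**Lemma D.1.** *The state occupancy of $p^\star$ is $D$. Every covered $\pi$ satisfies $V^{p^\star}\ge V^\pi-\lambda H/2$. Every latent table $q$ satisfies*
$$\mathcal G(q,w^\star)-\mathcal G^\star\ge\frac\lambda2\sum_{h,s}D_h(s)\,\|p(q_h(s,\cdot))-p_h^\star(s)\|_2^2.\tag{14}$$

*Proof.* Rearranging the definition gives
$$\mathcal G(q,w^\star)=\sum_{h,s,a}F_h(s,a)R_h(s,a)+\sum_{h,s}\Big(D_h(s)\,v(q_h(s,\cdot))-\langle F_h(s,\cdot),q_h(s,\cdot)\rangle\Big).\tag{15}$$
Its partial derivative at $q^\star$ is $D_h(s)p_h^\star(s)_a-F_h(s,a)$. We claim that this is always zero. At an interior coordinate, the claim follows from minimality. There are two boundary cases.

- Suppose $q^\star_h(s,a)=0$. The derivative is nonnegative and $p_h^\star(s)_a=0$. Hence $F_h(s,a)=0$.
- Suppose $q_h^\star(s,a)=2(H-h+1)$. The bracket in the definition of $\mathcal G$ is at most $-1$, so maximality of $w^\star$ forces $F_h(s,a)=0$. The derivative is then nonnegative. Minimality makes it nonpositive.

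Thus $F_h(s,a)=D_h(s)p_h^\star(s)_a$, which says that $D$ and $F$ are the occupancies of $p^\star$. Inequality (14) now follows from (13) and (15). Equation (15) also gives $\mathcal G^\star\le\sum_{h,s,a}F_hR_h=V^{p^\star}$.

For a covered $\pi$, the table $w_h^\pi(s,a)=A\,d_h^\pi(s,a)/d_h^b(s)$ lies in $[0,AC]$, where $0/0=0$. The latent occupancy of any policy satisfies the flow equations for $T$. The same rearrangement therefore yields
$$\mathcal G^\star\ge\mathcal G(q^\star,w^\pi)=V^\pi+\sum_{h,s}d_h^\pi(s)\Big(v(q_h^\star(s,\cdot))-\langle d_h^\pi(\cdot\mid s),q_h^\star(s,\cdot)\rangle\Big)\ge V^\pi-\frac{\lambda H}2.\qquad∎$$

In case (b), we use a particular saddle point. Define $q^\star$ by backward recursion so that every bracket in $\mathcal G$ vanishes. Then $0\le q_h^\star\le H-h+1$. Define $w^\star$ so that $F$ is the occupancy of $p^\star$. Since every policy is covered, $w^\star\le AC$.

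This pair is a saddle point. Indeed, $\mathcal G(q^\star,\cdot)$ is constant, and the gradient of (15) vanishes at $q^\star$.

### D.3 From the Latent Game to Observations

Let $\hat{\mathcal L}(q,w,\omega)$ be the objective in (3), and let $\mathcal L(q,w,\omega)$ be its expectation. Set
$$\zeta=\frac{\lambda\varepsilon^2}{32AH^3}.$$

The summands are polynomially bounded and polynomially Lipschitz in the $2SAH$ table entries. Apply Hoeffding's inequality with a union bound over a grid of tables, over $\Phi^2$, and over $\Omega$. With the stated number of episodes and probability at least $1-\delta/2$, we get $\sup|\hat{\mathcal L}-\mathcal L|\le\zeta$.

Let $\mathcal L^b(q,w)$ be the population objective with roll-in $b$ and unit weights. The conditional law of $(r_h,x_{h+1})$ given $(x_{1:h},a_h)$ does not depend on the roll-in. So (12), with a small enough inverse-polynomial $\eta$, gives
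$$\sup_{q,w}\big|\mathcal L(q,w,\omega^\circ)-\mathcal L^b(q,w)\big|\le\zeta.$$

Once $\Xi$ is fixed, any function of observations becomes a latent table: $q^\Xi_h(s,a)=q_h(X_h(s),a)$. This holds even if $q$ uses an incorrect decoder. Under $b$, the latent trajectory is independent of $\Xi$. Therefore
$$\mathcal L^b(q,w)=\mathbb E_\Xi\,\mathcal G(q^\Xi,w^\Xi).\tag{16}$$

Identify $q^\star$ and $w^\star$ with their compositions with $\phi^\star$. We claim that
$$\max_{w,\omega}\mathcal L(q^\star,w,\omega)\le\mathcal G^\star+\zeta.$$
In case (a), $\Omega=\{\omega^\circ\}$, so the claim follows from (16) and the saddle property. In case (b), the residual of $q^\star$ has mean zero given $(x_{1:h},a_h)$, so $\mathcal L(q^\star,w,\omega)=\mathcal G^\star$ for every $w$ and $\omega$.

By the definition of $\hat q$,
$$\mathcal L^b(\hat q,w^\star)\le\hat{\mathcal L}(\hat q,w^\star,\omega^\circ)+2\zeta\le\max_{w,\omega}\hat{\mathcal L}(q^\star,w,\omega)+2\zeta\le\mathcal G^\star+4\zeta.$$
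Write $\hat p_h^\Xi(s)=p(\hat q_h^\Xi(s,\cdot))$. Combining this bound with (14) and (16) gives
$$\mathbb E_\Xi\sum_{h,s}D_h(s)\,\|\hat p_h^\Xi(s)-p_h^\star(s)\|_2^2\le\frac{8\zeta}\lambda.$$

Given $\Xi$, couple the stopping policies $\hat p^\Xi$ and $p^\star$ until their choices first differ. Since $\sum_{h,s}D_h(s)\le H$, the Cauchy–Schwarz inequality bounds the probability that they ever differ by
$$\mathbb E_\Xi\sum_{h,s}D_h(s)\,\|\hat p_h^\Xi(s)-p_h^\star(s)\|_1\le\sqrt{\frac{8AH\zeta}\lambda}=\frac\varepsilon{2H}.$$
Their values therefore differ by at most $\varepsilon/2$.

The output $\hat\pi$ continues where $\hat p^\Xi$ would stop, and rewards are nonnegative. By Lemma D.1, every covered $\pi$ satisfies
$$V^{\hat\pi}\ge V^{p^\star}-\frac\varepsilon2\ge V^\pi-\frac{\lambda H}2-\frac\varepsilon2=V^\pi-\varepsilon.\qquad∎$$
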